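# Frozen Embeddings: Limits of Exploration with Bayesian Linear Q Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Janz et al. (2019) proved that posterior sampling from a factorised symmetric Q function model fails on a binary tree MDP with randomised actions. They saw the same failure in Bayesian Deep Q Networks (BDQN), whose correlated posterior their proof does not cover. We prove that BDQN with a zero-mean prior and *any* frozen embedding needs $e^{\Omega(L)}$ episodes, with high probability, to find the reward in the tree of size $L$. The embedding may have any dimension and scale, provided it is independent of the action mapping. For any fixed number of actions greater than two, the bound extends to arbitrary state-action embeddings. The proof adapts ideas from the upper bound theorem for polytopes to Gaussian posteriors. We also show that the result depends on wrong actions ending the episode immediately. If the episode lasts two more steps, a single frozen embedding lets BDQN find the reward within $4L$ episodes, with high probability, for every action mapping.

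## 1 Introduction

A cheap way to make a temporal difference learner explore is to replace its last layer by Bayesian linear regression and act greedily on posterior samples. BDQN (Azizzadenesheli and Anandkumar, 2018) is the standard example. In this paper, we ask whether a sufficiently good embedding can make this approach work when rewards are sparse.

The question comes from the work of Janz et al. (2019) on Successor Uncertainties (SU). They show that independent Q values, symmetric about a common centre in each state, produce any given sequence of $L$ actions with probability at most $2^{-L}$. BDQN also fails on their binary tree, and they suggest that the cause may be similar. This is part of their case for using embeddings that reflect the transition structure.

Their argument does not extend directly. BDQN can correlate its choices across all states. Moreover, its covariance depends on visit counts, and visit counts reveal which actions are correct. A well designed embedding might therefore store the path found so far in the posterior covariance and replay it. We study this possibility and:

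1. Prove that zero-mean BDQN needs exponentially many episodes on the randomised binary tree for every frozen embedding.
2. Extend the bound to all frozen state-action embeddings when the tree has three or more actions.
3. Construct a frozen embedding with which BDQN does store and replay the path, and finds the reward in $\mathcal O(L)$ episodes, once termination is delayed by two steps.
4. Show that our bound, which is uniform over past data, is false for two actions if weights may be shared between them.

## 2 Background

We write $[L]=\{1,\dots,L\}$, $x_+=\max(x,0)$, $\mathbb V$ for variance and $\preceq$ for the positive semidefinite order.

The *tree MDP* of size $L$ with $q\ge2$ actions has non-terminal states $[L]$ and an *action mapping* $\omega\in[q]^L$. Episodes start in state 1. In state $k$, action $\omega_k$ (UP) leads to $k+1$, and every other action (DOWN) ends the episode. Taking UP in state $L$ ends the episode with reward one. All other rewards are zero. With $q=2$ and uniformly random $\omega$, this is the binary tree of Janz et al.

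**Definition 1 (Bayesian linear agent).** Given an embedding $\phi(s,a)\in\mathbb R^d$, the agent models $\hat Q(s,a)=\langle\phi(s,a),w\rangle$ with prior $w\sim\mathcal N(0,\theta I)$ and likelihood variance $\beta$. It regresses on temporal difference targets for all past transitions, evaluating next states with an earlier posterior mean, initially zero. In each episode it draws one posterior sample and acts greedily, breaking ties uniformly at random.

The model has *per-action weights* if $\phi(s,a)\perp\phi(s',a')$ whenever $a\ne a'$. BDQN has this form, since it uses $\hat Q(s,a)=\langle\phi(s),w_a\rangle$. An embedding is *frozen* if it is chosen independently of $\omega$ and does not change before the first reward. It may depend on $L$ and on the position of each state in the tree.

Until the first reward, all targets and posterior means are zero. Rescaling $\phi$ and $\hat Q$ lets us take $\theta=\beta=1$. Given visit counts $n(s,a)$, the agent then samples from

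$$
P_n=\mathcal N(0,\Sigma_n),\qquad \Sigma_n^{-1}=I+\sum_{s,a}n(s,a)\,\phi(s,a)\phi(s,a)^\top .
$$

We use this notation for non-integer $n\geq0$ too. Since $F(I+F^\top F)^{-1}F^\top\preceq I$ for every matrix $F$,

$$
\operatorname{Cov}_{P_n}\Big[\big(\sqrt{n(s,a)}\,\hat Q(s,a)\big)_{s,a}\Big]\preceq I. \tag{1}
$$

## 3 Exploration with a frozen embedding

### 3.1 The lower bound

Let $p(\omega,n)$ be the probability that the greedy policy of a sample from $P_n$ moves UP in every state. Let $\mathcal C(\omega,T)$ be the set of counts that can arise from at most $T$ unrewarded episodes, under any behaviour.

**Proposition 1.** *For each $q\ge2$ there are $c>0$ and $L_0$ with the following property. Let $L\ge L_0$, and let $\phi$ be any embedding, with per-action weights if $q=2$. Then, for uniformly random $\omega\in[q]^L$,*

$$
\mathbb E_\omega\Big[\max_{n\in\mathcal C(\omega,e^{cL})}p(\omega,n)\Big]\le e^{-3cL}. \tag{2}
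$$

The maximum is inside the expectation. The agent therefore fails even when its unrewarded episodes are selected by a teacher who knows $\omega$.

**Corollary 2.** *Under these assumptions, a Bayesian linear agent with a frozen embedding finds the reward within $e^{cL}$ episodes with probability at most $e^{-cL}$. This remains true if, before each episode, it may choose among $e^{cL}$ such embeddings and recompute its posterior.*

*Proof.* Sum (2) over the episodes and the embeddings. ∎

The zero embedding explores uniformly and needs $q^L$ episodes on average. The best expected time to the first reward over frozen embeddings is thus $e^{\Theta(L)}$. Our constant $c$ is very small, and we have not tried to optimise it.

The corollary also applies to a network trained by gradient descent on the squared temporal difference error of the posterior mean, because that gradient is zero until the first reward. It does not cover unrestricted changes of embedding. In particular, it does not cover feature updates that use sampled weights, as in the published BDQN pseudocode.

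### 3.2 Why the posterior cannot store the path

An agent that reliably travels far up the tree has taken UP much more often than DOWN in most states. The main case is therefore one in which only UP has been observed. For a *profile* $\bar u\in[0,\infty)^L$, define

$$
\bar n_\omega(k,a)=\bar u_k\,\mathbb 1\{a=\omega_k\}.
$$

For a positive profile, these counts determine $\omega$ completely. Even so, when $q\ge3$ a posterior sample rarely reproduces it.

**Lemma 3.** *For every embedding and every profile,*

$$
\sum_{\omega\in[q]^L}P_{\bar n_\omega}\big(\hat Q(k,\omega_k)>\hat Q(k,a)\ \text{ for all }k\text{ and }a\ne\omega_k\big)\le\big(2\sqrt{q-1}\big)^L .
$$

*Proof.* We couple all the posteriors through perturbed least squares (see Osband et al., 2018). Draw independent $g\sim\mathcal N(0,I_d)$ and $\eta\sim\mathcal N(0,I_L)$. Let $F_\omega$ have rows $\sqrt{\bar u_k}\,\phi(k,\omega_k)^\top$, and set

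$$
w^\omega=\operatorname*{argmin}_w\ \|w-g\|^2+\|F_\omega w-\eta\|^2,\qquad \lambda^\omega=F_\omega w^\omega-\eta. \tag{3}
$$

Then $w^\omega=(I+F_\omega^\top F_\omega)^{-1}(g+F_\omega^\top\eta)$ has law $P_{\bar n_\omega}$. The pair $(w^\omega,F_\omega w^\omega)$ is the orthogonal projection of $(g,\eta)$ onto the graph of $F_\omega$. Hence the residual $\lambda^\omega$ is a centred Gaussian independent of $w^\omega$. For $N_\omega=\{k:\lambda_k^\omega<0\}$, this gives

$$
\mathbb E\big[\,|N_\omega|\ \big|\ w^\omega\big]\le L/2. \tag{4}
$$

Fix $(g,\eta)$, and call $\omega$ *good* if it is the unique greedy policy of $w^\omega$. We claim that for each $S\subseteq[L]$, at most $q^{|S|}$ good mappings have $N_\omega\subseteq S$. For such a mapping, consider

$$
H(w)=\|w-g\|^2+\sum_{k\in S}\big(\sqrt{\bar u_k}\langle\phi(k,\omega_k),w\rangle-\eta_k\big)^2+\sum_{k\notin S}\big(\sqrt{\bar u_k}\max_a\langle\phi(k,a),w\rangle-\eta_k\big)_+^2 .
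$$

This function is strictly convex and depends on $\omega$ only through $(\omega_k)_{k\in S}$. Near $w^\omega$, each maximum is attained at $\omega_k$. Also $\lambda_k^\omega\ge0$ outside $S$. So at $w^\omega$, the gradient of $H$ equals that of the objective in (3), which is zero. Thus $(\omega_k)_{k\in S}$ determines $w^\omega$ as the minimiser of $H$, and $w^\omega$ determines $\omega$. This proves the claim.

Let $x=1/(q-1)$, and average the claim over a random $S$ containing each state independently with probability $x$:

$$
\sum_{\omega\text{ good}}x^{|N_\omega|}\le(1-x+qx)^L=2^L .
$$

Now take expectations over $(g,\eta)$. Jensen's inequality and (4) give $x^{L/2}\sum_\omega\mathbb P(\omega\text{ good})\le2^L$. ∎

The counting is modelled on the upper bound theorem for polytopes (McMullen, 1970), and especially on Seidel's (1995) proof of its asymptotic form. There, a vertex is recovered by optimising over a face specified by at most half of its constraints.

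*Sketch proof of proposition 1 (see appendix A for the full proof).* If DOWN observations have reduced the covariance in many directions, the sample contains too much nearly independent noise to move UP throughout. Otherwise the posterior is close to $P_{\bar n_\omega}$ for a rounded profile. There are few such profiles, because UP counts decrease along the tree. A projection argument absorbs the remaining difference by conditioning on a small number of ties between actions.

For $q\ge3$, lemma 3 then applies, since $2\sqrt{q-1}<q$. For $q=2$ it gives nothing, and we use per-action weights instead. If the data have changed the posterior substantially, success requires one action's values to be mostly negative in the states where that action is wrong. We show that conditioning a Gaussian on a random set of coordinates almost never creates such an imbalance. ∎

### 3.3 Comparison to existing results

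The closest result is proposition 1 of Janz et al. (2019). It has a sharp constant and permits non-Gaussian marginals, but assumes independence. Proposition 1 above permits arbitrary correlations between states and accounts for their dependence on the data. Some randomisation of $\omega$ is needed: proposition 5 of Janz et al. shows that prior samples from a narrow BDQN solve trees with tied actions.

Osband et al. (2018) argue that uncertainty fitted to one-step targets does not propagate. Flennerhag et al. (2020) give conditions under which last-layer posteriors have biased moments. Neither statement bounds exploration time over all embeddings, and section 4.1 shows that a lack of propagation does not by itself imply such a bound.

The lower bounds of Du et al. (2020) and Weisz et al. (2021) hold for all algorithms, but use adversarial features on exponentially large MDPs. Here the MDP has $L$ non-terminal states and the agent's designer chooses the features.

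Definition 1 excludes methods that put *sampled* next-state values into their targets (Osband et al., 2016). It also excludes SU, which reads its reward posterior through successor features that depend on $\omega$.

## 4 On the success of frozen embeddings in nearby settings

We give two examples in which the covariance does store the path: (i) BDQN on a tree with delayed termination; (ii) a model with shared weights on the original binary tree, given suitable data.

### 4.1 Binary tree with delayed termination

Modify the binary tree so that DOWN in state $k$ leads to a state $b_k$, then to a state $b_k'$, and then ends the episode. Actions in the new states have no effect and earn no reward. Optimal values in the original states are unchanged, and uniform exploration still succeeds with probability $2^{-L}$.

**Proposition 4.** *For each $L$ there is a frozen state embedding in $\mathbb R^L$ such that, for every $\omega\in[2]^L$, BDQN finds the reward of the delayed tree within $4L$ episodes with probability at least $1-2e^{-L/2}$.*

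The sampled Q function will be a polynomial that gains a root wherever the agent has made a mistake. The scaling is borrowed from the flat limit of kernel interpolation (Driscoll and Fornberg, 2002).

*Proof.* For large $M$, let $v(t)=(M^{L-i}t^i)_{i=0}^{L-1}$ and $t_k=k-\frac12$. Set $\phi(b_1)=\phi(b_1')=0$ and

$$
\phi(k)=M^{-2L}v(k)\quad(k\ge1),\qquad \phi(b_k)=-\phi(b_k')=v(t_k)\quad(k\ge2).
$$

For $k\ge2$, the greedy actions in $b_k$ and $b_k'$ are almost surely different. A mistake at $k$ therefore adds $v(t_k)v(t_k)^\top$ to the precision matrices of both $w_1$ and $w_2$.

Fix a history. Let $O$ be the set of states $k\ge2$ where a mistake has occurred, let $m_k\ge1$ count the mistakes at $k\in O$, and let $j=|O|\le L-1$. For an action $a$, define

$$
r(t)=\sum_i r_it^i=M^{j-L}\langle v(t),w_a\rangle,\qquad R(t)=\prod_{k\in O}(t-t_k).
$$

The coefficients of $r$ are centred Gaussian, with precision given by the quadratic form

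$$
\mathcal E(r)=\sum_iM^{2(i-j)}r_i^2+M^{2(L-j)}\sum_{k\in O}m_k\,r(t_k)^2+M^{-2(L+j)}\sum_kn(k,a)\,r(k)^2 .
$$

As $M\to\infty$, the variances of $r_i$ for $i>j$ and of $r(t_k)$ for $k\in O$ tend to zero. A polynomial of degree below $j$ is determined by its values at $j$ points, so $r-r_jR\to0$ in probability. Furthermore $1\ge\mathbb V(r_j)\ge1/\mathcal E(R)\to1$, where the second inequality is Cauchy–Schwarz and uses that $R$ is monic. Hence $r$ converges in law to $\xi_aR$, with $\xi_1,\xi_2$ independent standard normals.

The greedy policy on $[L]$ therefore converges in law to the following rule. Choose the first action by a fair coin, and switch action between states $k-1$ and $k$ exactly when $k\in O$.

Let $W=\{k\ge2:\omega_k\ne\omega_{k-1}\}$. Under the rule, $O\subseteq W$ holds by induction. When the coin is wrong, $O$ is unchanged. When it is right, the agent either finds the reward or makes a mistake at the first element of $W\setminus O$, which then joins $O$. So $L$ correct coins suffice. By Hoeffding's inequality, $4L$ tosses contain fewer than $L$ correct ones with probability at most $e^{-L/2}$.

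There are finitely many mappings and histories of at most $4L$ episodes. A single sufficiently large $M$ thus makes the failure probability at most $2e^{-L/2}$ for all $\omega$. ∎

This embedding is far too ill-conditioned for practical use. It shows that an agent can solve a benchmark with randomised actions without passing any uncertainty through the Bellman equation.

### 4.2 Two actions with shared weights

**Proposition 5.** *For $q=2$ and each $L$, there is an embedding such that every $\omega$ admits counts $n\in\mathcal C(\omega,2000L^2)$ with $p(\omega,n)\ge1/5$.*

*Proof.* Write $w=(z,y_1,\dots,y_{L-1})$. Let $\hat Q(k,1)=z+y_k$ and $\hat Q(k,2)=z-y_k$ for $k<L$, and let $\hat Q(L,\cdot)=0$. Take $T=2000L^2$ episodes that reach state $L$ and then move DOWN.

The two values in state $k<L$ sum to $2z$, so UP is selected whenever $z<\hat Q(k,\omega_k)$. Each such state adds at most one to the marginal precision of $z$, giving $\mathbb V(z)\ge1/L$. With $t=1/(10\sqrt L)$, we get $\mathbb P(z<-t)\ge0.46$. By (1) and Chebyshev's inequality,

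$$
\mathbb P\Big(\max_{k<L}|\hat Q(k,\omega_k)|\ge t\Big)\le \frac{L}{Tt^2}=0.05 .
$$

The tie in state $L$ is broken correctly with probability $1/2$, so $p(\omega,n)\ge0.41/2$. ∎

The one case excluded from proposition 1 is thus a case where (2) is false. We do not know whether, for some embedding, the agent can collect such data by itself in subexponential time.

## 5 Conclusion

We proved that no frozen embedding lets zero-mean BDQN explore the randomised binary tree in subexponential time. This confirms the suggestion of Janz et al. for that class of agents. With three or more actions, sharing weights does not help either. The obstruction is a limit on what a Gaussian posterior can recall from observations on the path itself, and two extra observations after each mistake remove it. The exact exponent remains open, as does the learning time with two actions and shared weights.

## A Appendix to section 3: proof of proposition 1

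### A.1 Auxiliary lemmas

Fix $q$, and for $x\in(0,1)$ define

$$
h(x)=2x\log(eq^2/x),\qquad \delta(x)=x^3/(600q^2).
$$

Note that $h(x)\to0$ as $x\to0$. A set of at most $q^2L$ elements has at most $e^{h(x)L}$ subsets of size below $xL$.

Given $\omega$ and $n$, write $u_k=n(k,\omega_k)$. The *leverage* of a state-action pair is $\ell(k,a)=n(k,a)\,\mathbb V_{P_n}[\hat Q(k,a)]$, which lies in $[0,1]$ by (1). The total UP and DOWN leverages are

$$
U=\sum_k\ell(k,\omega_k),\qquad D=\sum_k\sum_{a\ne\omega_k}\ell(k,a).
$$

If $0\le\bar n\le n$ elementwise, then $\Sigma_n\preceq\Sigma_{\bar n}$ and

$$
\operatorname{tr}(I-\Sigma_{\bar n}^{-1}\Sigma_n)=\sum_{k,a}\big(n(k,a)-\bar n(k,a)\big)\,\mathbb V_{P_n}[\hat Q(k,a)]. \tag{5}
$$

**Lemma 6.** *Let $X$ be a centred Gaussian vector with covariance $\preceq bI$. For every fixed vector $y$,*

$$
\mathbb P(X_i\ge y_i\text{ for all }i)\le\exp\Big(-\frac1{2b}\sum_i\mathbb E(y_i-X_i)_+^2\Big).
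$$

*Proof.* Talagrand (1996) proved that $W_2(\nu,\mu)^2\le2\,\mathrm{KL}(\nu\|\mu)$ for the standard Gaussian measure $\mu$ and any probability measure $\nu$, where $W_2$ is the Euclidean Wasserstein distance. Write $X=Bg$ with $g\sim\mu$ and $\|B\|^2\le b$. Let $C=\{x:Bx\ge y\}$, which we may assume has positive measure, and take $\nu=\mu(\cdot\mid C)$. Then

$$
2\log\frac1{\mu(C)}\ge W_2(\nu,\mu)^2\ge\mathbb E\operatorname{dist}(g,C)^2\ge\frac1b\,\mathbb E\|(y-Bg)_+\|^2. \qquad ∎
$$

**Lemma 7.** *Let $0<\epsilon\le1/2$ and $L\ge1/\epsilon$. There is a set $\mathcal U$ of at most $e^{h(\epsilon)L}$ profiles, depending only on $\epsilon$ and $L$, with the following property. For every $\omega$ and $n\in\mathcal C(\omega,e^{\epsilon^2L})$, some $\bar u\in\mathcal U$ satisfies $(1-\epsilon)u_k\le\bar u_k\le u_k$ for all $k$. Moreover, either $p(\omega,n)\le e^{-\epsilon L/16}$, or*

$$
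D\le4q\epsilon L\quad\text{and}\quad\operatorname{tr}(I-\Sigma_{\bar n_\omega}^{-1}\Sigma_n)\le4q\epsilon L. \tag{6}
$$

*Proof.* Let $u_0$ be the number of episodes. Then $u_{k-1}=\sum_an(k,a)$, so $(u_k)$ is non-increasing. Round each $u_k$ down to the set $\{0\}\cup\{e^{i\epsilon}:i=0,\dots,\lfloor\epsilon L\rfloor\}$. With $r=\lfloor\epsilon L\rfloor+1\le2\epsilon L$, the number of non-increasing sequences of length $L$ in this set is $\binom{L+r}{r}\le(e/\epsilon)^{2\epsilon L}$. This gives $\mathcal U$.

Call $k$ *exceptional* if $u_{k-1}>(1+\epsilon)u_k$. At most one exceptional state has $u_k=0$. The others number at most $\epsilon^2L/\log(1+\epsilon)\le2\epsilon L$. There are thus at most $3\epsilon L$ in all.

Every other state has $\sum_{a\ne\omega_k}n(k,a)\le\epsilon u_k$. Those with $u_k=0$ contribute nothing to $D$. For the rest, and for $a\ne\omega_k$, put

$$
X_{k,a}=\sqrt{n(k,a)}\,\big(\hat Q(k,\omega_k)-\hat Q(k,a)\big).
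$$

The vector $X$ is obtained from the vector in (1) by a block diagonal map, whose blocks are $[\,v,\,-I\,]$ with $\|v\|^2\le\epsilon$. Hence $\operatorname{Cov}X\preceq2I$. Success implies $X\ge0$, so lemma 6 gives $p(\omega,n)\le\exp(-\frac18\sum\mathbb V X_{k,a})$.

We also have $\ell(k,a)\le2\,\mathbb VX_{k,a}+2n(k,a)/u_k$. Summing, and adding at most $q-1$ for each exceptional state, gives $D\le2\sum\mathbb VX_{k,a}+3q\epsilon L$. Therefore

$$
p(\omega,n)\le\exp\big(-(D-3q\epsilon L)/16\big).
$$

So either $p(\omega,n)\le e^{-\epsilon L/16}$ or $D\le(3q+1)\epsilon L$. By (5), the trace in (6) is at most $D+\epsilon L$, which completes the proof. ∎

A small trace in (6) allows a few directions to shrink by an arbitrarily large factor, so it does not bound the density ratio. The next lemma instead projects onto the faces of a cone, a device familiar from conic integral geometry (Amelunxen et al., 2014).

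**Lemma 8.** *Let $\rho\in(0,1)$ and $\delta=\delta(\rho)$. Let $\Sigma'\preceq\Sigma$ be positive definite with $\operatorname{tr}(I-\Sigma^{-1}\Sigma')\le\delta L$. Let $V$ have $m\le qL$ linearly independent rows, and put $Z=Vw$ and $Z'=Vw'$, where $w\sim\mathcal N(0,\Sigma)$ and $w'\sim\mathcal N(0,\Sigma')$. For every $E\subseteq\{\pm1\}^m$,*

$$
\mathbb P(\operatorname{sign}Z'\in E)\le2e^{-\delta L/2}+\sum_{|J|<\rho L}\mathbb P\big(\operatorname{sign}Z\text{ agrees outside }J\text{ with some }s\in E\ \big|\ Z_J=0\big).
$$

*Proof.* Let $B=(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^{1/2}$, so that $0\prec B\preceq I$. Couple $w=\Sigma^{1/2}g$ and $w'=\Sigma^{1/2}Bg$, with $g$ standard normal. Then

$$
\mathbb E\|g-Bg\|^2=\operatorname{tr}\big[(I-B)^2\big]\le\operatorname{tr}(I-B^2)\le\delta L .
$$

The map $g\mapsto\|g-Bg\|$ is 1-Lipschitz. By Gaussian concentration, $\|g-Bg\|^2\le4\delta L$ except with probability $e^{-\delta L/2}$.

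Let $v_i$ be the rows of $V\Sigma^{1/2}$, and let $\Pi_J$ be the orthogonal projection onto $\{v_i:i\in J\}^\perp$. The variable $\|g-\Pi_Jg\|^2$ is $\chi^2_{|J|}$. Put $j=\lceil\rho L\rceil$, and recall that $\mathbb P(\chi_j^2\le x)\le(ex/j)^{j/2}$. The probability that some $J$ of size $j$ has $\|g-\Pi_Jg\|^2\le4\delta L$ is therefore at most

$$
\Big[\frac{eq}{\rho}\Big(\frac{4e\delta}{\rho}\Big)^{1/2}\Big]^j\le e^{-j}\le e^{-\delta L/2}.
$$

Suppose neither exceptional event occurs, and let $s=\operatorname{sign}Z'$. Let $x$ be the point nearest to $g$ in the cone $\{x:s_i\langle v_i,x\rangle\ge0\text{ for all }i\}$, and let $J=\{i:\langle v_i,x\rangle=0\}$. The other constraints are slack, so $x=\Pi_Jg$. The cone contains $Bg$, so $\|g-\Pi_Jg\|^2\le4\delta L$. This distance is non-decreasing in $J$, which forces $|J|<\rho L$.

Outside $J$, the vector $(\langle v_i,\Pi_Jg\rangle)_i$ has the signs $s$. For each fixed $J$, this vector has the law of $Z$ given $Z_J=0$. A union bound over $J$ finishes the proof. ∎

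**Lemma 9.** *Let $Z$ be a centred Gaussian vector in $\mathbb R^L$ with positive definite covariance $\Gamma$. For $t>0$,*

$$
2^{-L}\sum_{B\subseteq[L]}\mathbb P\Big(\sum_{k\notin B}\operatorname{sign}Z_k\le-tL\ \Big|\ Z_B=0\Big)\le e^{-t^2L/2}.
$$

*Proof.* Let $\lambda^B$ equal $\Gamma_{BB}^{-1}Z_B$ on $B$ and zero elsewhere, and let $Z^B=Z-\Gamma\lambda^B$. Then $Z^B$ has the law of $Z$ given $Z_B=0$, and it is independent of $\lambda^B$. Almost surely, $\sigma^B=\operatorname{sign}(Z^B-\lambda^B)$ has no zero entries.

The map $B\mapsto\sigma^B$ is a bijection onto $\{\pm1\}^L$. This is a known property of the cube orientations arising from linear complementarity problems (Stickney and Watson, 1978; Szabó and Welzl, 2001), and we include the argument. If $B\ne B'$ and $\sigma^B=\sigma^{B'}$, then

$$
\langle Z^B-Z^{B'},\lambda^B-\lambda^{B'}\rangle=-\sum_{k\in B'\setminus B}Z_k^B\lambda_k^{B'}-\sum_{k\in B\setminus B'}Z_k^{B'}\lambda_k^B>0 .
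$$

But the left side equals $-(\lambda^B-\lambda^{B'})^\top\Gamma(\lambda^B-\lambda^{B'})\le0$, a contradiction.

It follows that $2^{-L}\sum_B\exp(-t\sum_k\sigma_k^B)=(\cosh t)^L\le e^{t^2L/2}$. The expectation of each summand factorises as

$$
\mathbb E\exp\Big(-t\sum_{k\notin B}\operatorname{sign}Z_k^B\Big)\cdot\mathbb E\exp\Big(t\sum_{k\in B}\operatorname{sign}\lambda_k^B\Big).
$$

The second factor is at least one by Jensen's inequality. Markov's inequality gives the result. ∎

### A.2 Proof of proposition 1

We may assume that the vectors $\phi(k,a)$ are linearly independent. To see this, append to each one $\tau$ times the one-hot encoding of $(k,a)$, which preserves per-action weights. As $\tau\to0$, the posterior on the enlarged weight vector converges in total variation to $P_n\otimes\mathcal N(0,I)$, and the new coordinates break ties uniformly and independently. So each of the finitely many values $p(\omega,n)$ converges to its original value. The constants below do not depend on $\phi$.

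We will choose $\epsilon\le1/2$ depending only on $q$, and consider $n\in\mathcal C(\omega,e^{\epsilon^2L})$. By lemma 7, counts that violate (6) contribute at most $e^{-\epsilon L/16}$ to (2). From now on we assume (6).

**(I) Three or more actions.** Let $\kappa=2\sqrt{q-1}/q<1$. Choose $\rho$ and then $\epsilon$ so that

$$
h(\rho)+h(\epsilon)<\log(1/\kappa),\qquad4q\epsilon\le\delta(\rho).
$$

Apply lemma 8 to the differences $Z_{k,a}=\hat Q(k,\omega_k)-\hat Q(k,a)$, $a\ne\omega_k$, with $\Sigma=\Sigma_{\bar n_\omega}$ and $\Sigma'=\Sigma_n$. Bounding the term for the actual profile by the sum over all profiles gives

$$
p(\omega,n)\le2e^{-\delta(\rho)L/2}+\sum_{\bar u\in\mathcal U}\ \sum_{|J|<\rho L}P_{\bar n_\omega}(Z>0\text{ outside }J\mid Z_J=0). \tag{7}
$$

The right side does not depend on $n$.

Record $J$ as the set of triples $(k,\omega_k,a)$, each imposing a tie between two actions. There are at most $e^{h(\rho)L}$ such sets over all $\omega$. Fix one of them, and fix $\bar u$. The triples specify $\omega_k$ at every state they involve. Absorb the ties, and the observations at those states, into the prior. This yields a centred Gaussian prior that does not depend on the remaining entries of $\omega$. Any such prior is a linear image of a standard one, so lemma 3 applies to the remaining states. It bounds the sum of the corresponding terms of (7), over all compatible $\omega$, by $(q\kappa)^L$.

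The average of the right side of (7) over $\omega$ is therefore at most

$$
2e^{-\delta(\rho)L/2}+e^{(h(\rho)+h(\epsilon))L}\kappa^L,
$$

which is exponentially small.

**(II) Two actions with per-action weights.** Choose $\rho_1$ with $h(\rho_1)<\log2$, and put $\alpha=\delta(\rho_1)/5$. Then choose $\rho_2$ and $\epsilon$, in this order, so that

$$
\rho_2\le\alpha/16,\qquad h(\rho_2)+h(\epsilon)<\alpha^2/512,\qquad8\epsilon\le\delta(\rho_2).
$$

In particular, (6) gives $D\le\alpha L$. We split the counts according to their UP leverage.

*Counts with $U\le4\alpha L$.* By (5), $\operatorname{tr}(I-\Sigma_n)=U+D\le\delta(\rho_1)L$. We can thus repeat (I) with $\rho_1$ and the single profile $\bar u=0$. For a fixed set of ties, all compatible $\omega$ now share one distribution. Their events are disjoint, so the probabilities sum to at most one. These counts contribute at most

$$
2e^{-\delta(\rho_1)L/2}+e^{h(\rho_1)L}2^{-L}.
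$$

*Counts with $U>4\alpha L$.* One of the two actions accounts for at least half of $U$. At the cost of a factor of two, we treat only the counts for which this is action 1. Let $A=\{k:\omega_k=1\}$ and

$$
x_k=\sqrt{\bar u_k}\,\hat Q(k,1),\qquad y_k=\sqrt{\bar u_k}\,\hat Q(k,2).
$$

Under $P_n$, per-action weights make $x$ and $y$ independent. By (1), $\operatorname{Cov}x_A\preceq I$. Since $\bar u_k\ge u_k/2$, the variances $\sigma_k^2=\mathbb Vx_k$ satisfy $\sum_{k\in A}\sigma_k^2\ge\alpha L$. Success implies $x_A\ge y_A$.

Let $f=2\Phi-1$, where $\Phi$ is the standard normal distribution function. This function is odd, increasing, 1-Lipschitz and concave on $[0,\infty)$. It maps a standard normal to a uniform variable on $[-1,1]$. For $k\in A$ we have $\sigma_k\le1$, and so $\mathbb E|f(x_k)|\ge\sigma_k/2\ge\sigma_k^2/2$. Zero is both the mean and a median of $f(x_k)$. Hence, for fixed $y$,

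$$
f(y_k)=2\,\mathbb E\big(f(y_k)-f(x_k)\big)_+-\mathbb E\big|f(y_k)-f(x_k)\big|\le2\,\mathbb E(y_k-x_k)_+-\sigma_k^2/2 .
$$

Set $Z_k=y_k+\eta_k$ for $k\in[L]$, with fresh standard normals $\eta_k$, so that $\mathbb E[\operatorname{sign}Z_k\mid y]=f(y_k)$. There are two possibilities for $y$.

- If $\sum_{k\in A}f(y_k)\ge-\alpha L/4$, the last display gives $\sum_{k\in A}\mathbb E(y_k-x_k)_+\ge\alpha L/8$. By Cauchy–Schwarz and lemma 6, $\mathbb P(x_A\ge y_A\mid y)\le e^{-\alpha^2L/128}$.
- Otherwise, Hoeffding's inequality shows that $\sum_{k\in A}\operatorname{sign}Z_k\le-\alpha L/8$, except with conditional probability $e^{-\alpha^2L/128}$.

Together these give

$$
p(\omega,n)\le e^{-\alpha^2L/128}+P_n\Big(\sum_{k\in A}\operatorname{sign}Z_k\le-\alpha L/8\Big).
$$

Apply lemma 8 to $Z_A$ as a linear function of $(w,\eta)$, comparing $P_n$ with $P_{\bar n_\omega}$. Since $\rho_2\le\alpha/16$, the last probability is at most

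$$
2e^{-\delta(\rho_2)L/2}+\sum_{\bar u\in\mathcal U}\ \sum_{J\subseteq A,\ |J|<\rho_2L}P_{\bar n_\omega}\Big(\sum_{k\in A\setminus J}\operatorname{sign}Z_k\le-\frac{\alpha L}{16}\ \Big|\ Z_J=0\Big), \tag{8}
$$

where each term defines $Z$ using its own $\bar u$. Again, this does not depend on $n$.

Under $P_{\bar n_\omega}$, the prior on the weights of action 2 is reweighted by $\prod_{k\notin A}e^{-y_k^2/2}$. This is proportional to the likelihood of observing $Z_k=0$ for all $k\notin A$. With $B=([L]\setminus A)\cup J$, the summand in (8) therefore equals

$$
P_0\Big(\sum_{k\notin B}\operatorname{sign}Z_k\le-\frac{\alpha L}{16}\ \Big|\ Z_B=0\Big),
$$

where $P_0$ is the prior. For fixed $\bar u$, the prior law of $Z$ is nondegenerate and does not depend on $\omega$. For fixed $J$, distinct sets $A\supseteq J$ give distinct sets $B$. By lemma 9, the average over $\omega$ of the double sum in (8) is at most

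$$
e^{(h(\rho_2)+h(\epsilon))L}\,e^{-\alpha^2L/512},
$$

which is exponentially small.

In both (I) and (II), the expected maximum of $p(\omega,n)$ over $\mathcal C(\omega,e^{\epsilon^2L})$ is bounded by a fixed number of terms $e^{-c_iL}$, with each $c_i>0$ depending only on $q$. Any positive $c\le\epsilon^2$ with $3c<\min_ic_i$ gives (2) for all sufficiently large $L$. ∎
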